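\documentclass[letterpaper,11pt]{article}

\usepackage[runin]{abstract}
\usepackage{geometry}
\usepackage{titlesec}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{epigraph}

\titleformat*{\section}{\Large\bfseries}
\titleformat*{\subsection}{\large\scshape}
\titleformat*{\subsubsection}{\itshape}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\dep}{\rightsquigarrow}

\begin{document}

\title{{\bf On the incremental deployability of equilibria\\ under arbitrarily weak correlation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strategy profile is {\em incrementally deployable} against another if profitable unilateral deviations lead from the second to the first. Such deviations can be trapped in cycles, or near inferior equilibria, even in mixed strategies. We let the players also condition on payoff-irrelevant signals that are correlated, however weakly, between any two players who interact. Noisy copies of one coin suffice. For every finite game, we characterize when a path on which every player moves joins two completely mixed profiles at which nobody is playing a best response. The only obstruction is a weighted potential of a group of players whose incentives do not depend on outsiders. We deduce that {\em in every finite game, from every mixed profile, some sequence of strictly profitable deviations using the signals converges to a Nash equilibrium of the original game.} This is false without correlation. If each interacting pair has its own correlated bits, random better replies reach an approximate equilibrium of the extended game in finite expected time. Finally, consider the stag hunt of technology adoption on a connected, incomplete network with strictly increasing concave benefits. With signals, universal adoption is deployable against completely mixed profiles arbitrarily close to universal defection, without payments or commitments. We give no bounds on the lengths of these paths.
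\end{abstract}

\section{Introduction}

\setlength{\epigraphwidth}{0.5\textwidth}
\epigraph{\itshape ``In every neighborhood of any given initial state there are states that cannot be approached arbitrarily closely by adiabatic changes.''}{--- Constantin Carath\'eodory}

\subsection{Our question: Which barriers to incremental deployment are real?}

A change in a decentralized system is incrementally deployable if it can be made one participant at a time, each gaining from its own step. \citet{Avramopoulos} proposed this notion from Internet engineering as a foundation for equilibrium theory. Our goal is to determine which changes are deployable and, in particular, whether an equilibrium always is.

\subsubsection{Two barriers}

Avramopoulos identifies two barriers. The first is cycling: profitable deviations can be confined to a {\em sink equilibrium} \citep{Goemans} that contains no Nash equilibrium, as when routing oscillates. The second is an inferior strict equilibrium, such as universal defection in a stag hunt, which he uses to explain the stagnation of the Internet's architecture. Against the second barrier he designs an insurance mechanism and an election mechanism. Both only add strategies to the game, and both rely on enforceable commitments.

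We study a much weaker way of adding strategies. Before play, each player sees a random signal that has no effect on payoffs \citep{Aumann}. Nobody is paid, nobody commits to anything, and anyone may ignore the signal. We show that this removes the first barrier in every finite game, and we determine when it removes the second.

\subsubsection{An example}

Three players, indexed modulo $3$, adopt a technology with probabilities $x_i$. Defection pays $0$ and adoption pays $2x_{i+1}+x_{i-1}-5/2$. Near universal defection, every profitable deviation lowers an adoption probability.

Now toss a public fair coin, and let player $i$ adopt with probability $m_i+h_i$ on heads and $m_i-h_i$ on tails. Its payoff is
\[
m_i(2m_{i+1}+m_{i-1}-5/2)+h_i(2h_{i+1}+h_{i-1}).
\]
For a small $\delta>0$, start with $m_i=\delta$ and $h_i=\pm\delta$, the signs not all equal. Exactly one player has $h_{i-1}=h_i=-h_{i+1}$. Reversing $h_i$ earns this player $2\delta^2$, so it can raise $m_i$ by $\delta^2/2$ in the same move and still gain. Player $i+1$ is then in the same position. The three take turns, and their adoption probabilities climb until adoption pays on its own. Every step is strictly profitable.

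Here the incentives circulate around the triangle, so the game has no potential. The coin lets a player spend the resulting gains on a change that would otherwise be a loss.

\subsection{Our contributions and techniques}

We say that the signals {\em cover} a game if the signals of two players are not independent whenever the incentives of one depend on the strategy of the other. A single fair bit, shown to each player with independent error probability $0.499$, covers every game.

\subsubsection{On the characterization of incremental deployability}

Call a profile {\em live} if it is completely mixed and nobody is playing a best response. Call a group of players {\em conservative} if its members are interdependent, their incentives do not depend on outsiders, and their game has a weighted potential. Given covering signals, Theorem~\ref{thm:char} states that two live profiles are joined by an improvement path on which everyone moves if and only if each conservative group can make the transition along a curve that increases its potential. All other players can be taken anywhere. There is no genericity assumption, so the theorem applies to games on networks, games with two strategies per player, and games with ties.

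The proof studies the boundary of the set of reachable profiles. This boundary is preserved by moves that leave the mover's payoff unchanged. For two players whose interaction matrices have rank at least two, we show that such a boundary can exist only if the game has a weighted potential. Correlation supplies this rank for every interacting pair. The normal to the boundary then assembles the potentials of the pairs into a potential of a whole group.

\subsubsection{On the deployability of Nash equilibria}

Theorem~\ref{thm:nash} states that, in every finite game with covering signals, from every mixed profile of the original game, some improvement path converges to a Nash equilibrium of the original game. The signals are used only on the way. Theorem~\ref{thm:trap} gives a four-player game in which the conclusion fails with independent signals, or with none.

If every interacting pair has its own correlated bits, the initial profile may depend on the signals too, and the path then converges to an equilibrium of the extended game (Theorem~\ref{thm:link}). That game has no sinks other than its Nash equilibria, and random better replies reach an approximate equilibrium almost surely (Corollary~\ref{cor:dynamics}).

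The closest published results we know are of two kinds. \citet{Friedman} obtain improvement paths to equilibrium in finite supermodular games and in generic continuous two-player quasi-concave games. \citet{Yongacoglu} obtain paths to equilibrium in all finite games, but they let the players who are not best responding move simultaneously and arbitrarily, even to their own detriment. Our moves are unilateral and strictly profitable.

\subsubsection{On incrementally deployable equilibrium transitions}

Suppose that all players are interdependent and that the signals cover the game. Then a strict equilibrium confines the improvement paths that start near it exactly when the game has a weighted potential (Theorem~\ref{thm:strict}). We apply this to the adoption game of \citet{Avramopoulos}, taking benefits to be strictly increasing and concave in the size of an adopter's component. The barrier around universal defection survives only if the network is complete and all benefit functions agree up to positive affine transformations (Theorem~\ref{thm:stag}).

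\subsection{Overview of the rest of this paper}

Section~\ref{sec:prelim} fixes definitions. Section~\ref{sec:found} proves the characterization. Sections~\ref{sec:nash} and~\ref{sec:trans} apply it to the two barriers. Section~\ref{sec:related} discusses other related work, and Section~\ref{sec:concl} concludes. The appendix proves the two-player results used in Section~\ref{sec:found}.

\section{Game theory preliminaries}
\label{sec:prelim}

\subsection{Improvement paths and signals}

A {\em move} changes the strategy of one player. It is {\em profitable} if it strictly increases that player's payoff and {\em neutral} if it leaves that payoff unchanged. An {\em improvement path} is a finite or infinite sequence of profitable moves; a finite path converges to its last profile. A profile $w'$ is {\em deployable} against $w$ if a finite improvement path leads from $w$ to $w'$. At an {\em $\epsilon$-equilibrium}, no move gains more than $\epsilon$.

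Let $\Gamma$ be a finite game with players $1,\ldots,n$ and payoffs $u_i$, extended to mixed profiles $x=(x_1,\ldots,x_n)$. A {\em signal structure} is a distribution $\pi$ of a vector $t=(t_1,\ldots,t_n)$, where each $t_i$ takes finitely many values, each with positive probability. In the {\em extension} $\Gamma^\pi$, a strategy $z_i$ assigns a mixed strategy $z_i(t_i)$ to each value of $t_i$, and the payoffs are
\[
U_i(z)=\sum_t \pi(t)\,u_i\big(z_1(t_1),\ldots,z_n(t_n)\big).
\]
A strategy is {\em completely mixed} if every $z_i(t_i)$ is, and {\em signal-free} if $z_i(t_i)$ does not depend on $t_i$. We identify the signal-free profiles with the mixed profiles of $\Gamma$. Against signal-free opponents, a player always has a signal-free best response.

\subsection{Multi-affine games and potentials}

In a {\em multi-affine game}, player $i$ chooses $z_i$ from a nonempty open convex subset $Z_i$ of a Euclidean space, and each payoff $U_i$ is affine in each $z_j$ separately. We write $Z=\prod_i Z_i$. The completely mixed strategies of $\Gamma$ or $\Gamma^\pi$, in affine coordinates, form such a game. We obtain further examples by freezing the strategies of some players or by shrinking the sets $Z_i$. Put
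\[
V_i=\nabla_{z_i}U_i,\qquad A_{ij}=\partial V_i/\partial z_j .
\]
The vector $V_i$ does not depend on $z_i$, and the matrix $A_{ij}$ depends on neither $z_i$ nor $z_j$. A move of player $i$ by a vector $h$ gains exactly $V_i\cdot h$. A profile in $Z$ is {\em live} if every $V_i$ is nonzero there. We say that $i$ {\em depends on} $j$ if $A_{ij}$ is not identically zero.

\begin{definition}
A nonempty set $S$ of players is a {\em conservative group} if
\begin{enumerate}
\item[(i)] no member of $S$ depends on a player outside $S$;
\item[(ii)] a chain of dependencies leads from each member to each other member; and
\item[(iii)] there are weights $\omega_i>0$ and a polynomial $P_S(z_S)$ with $\nabla_{z_i}P_S=\omega_iV_i$ for all $i\in S$.
\end{enumerate}
An {\em ascent} for $S$ is a piecewise $C^1$ curve in $\prod_{i\in S}Z_i$ along each closed piece of which $P_S$ has positive derivative.
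\end{definition}

Condition (iii) says that $P_S$ is a {\em weighted potential} \citep{Monderer}. Given (i), it is equivalent to the identities $\omega_iA_{ij}=\omega_jA_{ji}^T$ for $i,j\in S$. By (ii), the weights are unique up to a common factor. Distinct conservative groups are disjoint. A game is {\em irreducible} if (ii) holds for the set of all players.

Write $D_{ij}$ for the matrices $A_{ij}$ of the game $\Gamma$ itself. In $\Gamma^\pi$, the block of $A_{ij}$ indexed by $(t_i,t_j)$ is
\begin{equation}
\sum_{t_{-ij}}\pi(t)\,D_{ij}\big((z_k(t_k))_{k\ne i,j}\big),
\label{eq:block}
\end{equation}
which equals $\pi(t_i,t_j)D_{ij}(x)$ at a signal-free profile $x$. Hence $\Gamma$ and $\Gamma^\pi$ have the same dependencies and the same conservative groups.

\subsection{Correlation}

\begin{definition}
A signal structure $\pi$ {\em covers} $\Gamma$ if $t_i$ and $t_j$ are not independent whenever $i$ depends on $j$.
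\end{definition}

A {\em link structure} for $\Gamma$ is the following special case. Fix a set of pairs of players, called links, that includes $\{i,j\}$ whenever $i$ depends on $j$. For each link, independently of the others, draw two bits that are not independent of each other, and show one to each end. A player's signal consists of the bits shown to it. Taking all pairs as links gives a structure that requires no knowledge of the payoffs. A link structure can be arbitrarily close, in total variation, to the product of its marginals.

\section{Mathematical foundations of deployability under correlation}
\label{sec:found}

\subsection{Rich games}

Correlation enters our arguments only through the following property.

\begin{definition}
A multi-affine game is {\em rich} if each of the linear maps $A_{ij}$ and $\partial A_{ij}/\partial z_k$ either vanishes identically or has rank at least two somewhere. Here $\partial A_{ij}/\partial z_k$ sends a displacement of player $k$ to a matrix.
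\end{definition}

The entries of these maps are polynomials, so a rank bound that holds somewhere holds on a dense open set. In particular, richness is unaffected by shrinking the sets $Z_i$.

\begin{lemma}
\label{lem:rich}
(a) If $\pi$ covers $\Gamma$, then $\Gamma^\pi$ is rich, and it stays rich when any players are frozen at signal-free strategies. (b) If $\pi$ is a link structure for $\Gamma$, it stays rich when any players are frozen at arbitrary strategies.
\end{lemma}

\begin{proof}
(a) Freezing at signal-free strategies gives the extension of a smaller finite game, which the remaining signals cover. So it suffices to treat $\Gamma^\pi$. At a signal-free profile $x$, formula \eqref{eq:block} gives the Kronecker products
\[
A_{ij}=\Pi\otimes D_{ij}(x),\qquad
\frac{\partial A_{ij}}{\partial z_k}=\Pi'\otimes\frac{\partial D_{ij}}{\partial x_k}(x).
\]
Here $\Pi$ is the matrix of the joint law of $t_i$ and $t_j$, and $\Pi'$ is that of $(t_i,t_j)$ and $t_k$. Such a matrix has rank one exactly when the two variables are independent. If $A_{ij}\not\equiv0$, then $D_{ij}\not\equiv0$ and $\Pi$ has rank at least two. If $\partial A_{ij}/\partial z_k\not\equiv0$, then $\partial D_{ij}/\partial x_k\not\equiv0$, so $i$ depends on $k$ and $\Pi'$ has rank at least two. Ranks multiply under Kronecker products, which proves (a).

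(b) Let $Q^{ij}$ be the joint law of the bits of the link $\{i,j\}$, a $2\times2$ matrix of rank two. These bits are independent of all other bits and are seen by no third player. So if $i$ depends on $j$ in $\Gamma$, then by \eqref{eq:block} the matrix $A_{ij}$ has $Q^{ij}$ as a Kronecker factor at {\em every} profile. Likewise, if $\partial A_{ij}/\partial z_k\not\equiv0$, then $i$ depends on $k$ and this map has $Q^{ik}$ as a Kronecker factor at every profile. Both maps therefore have even rank everywhere, whichever strategies are frozen.
\end{proof}

\begin{lemma}
\label{lem:coprime}
In a rich game, the entries of a nonzero $V_i$ have no nonconstant common factor, and neither do those of a nonzero $A_{ij}$. If some profile is live, the profiles that are not live lie in an algebraic set of codimension at least two.
\end{lemma}

\begin{proof}
Let $F$ be $V_i$ or $A_{ij}$, and suppose that $F=\varphi\tilde F$, where the polynomial $\varphi$ depends on $z_k$. Since $F$ has degree at most one in $z_k$, the factor $\tilde F$ does not depend on $z_k$. Then $\partial F/\partial z_k$ is not identically zero and has rank at most one everywhere, contradicting richness. The last claim holds because the common zeros of polynomials without a common factor have codimension at least two.
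\end{proof}

\subsection{A characterization of incremental deployability}

Write $w\dep w'$ if some finite improvement path in $Z$, on which every player moves at least once, leads from $w$ to $w'$.

\begin{theorem}
\label{thm:char}
Let $w$ and $w'$ be live profiles of a rich game, for example of $\Gamma^\pi$ where $\Gamma$ is any finite game and $\pi$ covers $\Gamma$. Then $w\dep w'$ if and only if every conservative group $S$ has an ascent from $w_S$ to $w'_S$. In particular, if there is no conservative group, every live profile is deployable against every other.
\end{theorem}

The rest of this section is the proof. Closures and boundaries are taken relative to $Z$.

\subsubsection{Invariant sets}

A set $M\subseteq Z$ is {\em invariant} if no profitable move within $Z$ leaves it. Its {\em $i$-section} at $z_{-i}$ is $\{z_i:(z_i,z_{-i})\in M\}$. A section is {\em trivial} if it is empty or all of $Z_i$.

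\begin{lemma}
\label{lem:basic}
The following hold in every multi-affine game.
\begin{enumerate}
\item[(a)] The relation $\dep$ is open in $Z\times Z$. A live profile $w$ lies in the closure of $\{z:w\dep z\}$ and in the closure of $\{z:z\dep w\}$.
\item[(b)] The closure of an invariant set is invariant.
\item[(c)] Let $M$ be closed and invariant, and let $V_i(z_{-i})\ne0$. Then the $i$-section at $z_{-i}$ is trivial or has the form $\{z_i\in Z_i:V_i\cdot z_i\ge c\}$. In particular, neutral moves of $i$ at $z_{-i}$ preserve $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If every player moves, we can perturb the initial and final strategies of each player independently, and the finitely many strict inequalities persist. Near a live $w$, the players can take small steps in turn in the directions $V_i(w)$, either starting or ending at $w$.

(b) A profitable move stays profitable under small translations.

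(c) The section is closed, and with any point it contains all points of $Z_i$ at which $V_i\cdot z_i$ is larger.
\end{proof}

\subsubsection{Two players}

The next two propositions are proved in Appendix~\ref{app:two}. Both concern a two-player multi-affine game in which the constant matrices $A_{12}$ and $A_{21}$ have rank at least two.

\begin{proposition}
\label{prop:rigid}
If a closed invariant set contains a live profile and is not all of $Z$, then $A_{12}=cA_{21}^T$ for some $c>0$.
\end{proposition}

\begin{proposition}
\label{prop:merge}
Suppose that $A_{12}=cA_{21}^T$ with $c>0$, and let $P$ be a function with gradient $(V_1,cV_2)$. Consider a segment of live profiles along which $P$ strictly increases. A closed invariant set that contains its initial point contains the whole segment.
\end{proposition}

\subsubsection{Free players}

Fix a live profile $w$ of a rich game. Let $W=\{z:w\dep z\}$, and let $M$ be its closure. By Lemma~\ref{lem:basic}, $W$ is open, $M$ is invariant, and $w\in M$. Call player $i$ {\em free} if all $i$-sections of $M$ are trivial.

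For $i$ to be free, it suffices that the $i$-sections be trivial for a dense set of $z_{-i}$. Indeed, let $z\in W$. The sections at points of the dense set near $z_{-i}$ contain $z_i$, so they equal $Z_i$. Since $M$ is closed, the section through $z$ equals $Z_i$. Since $W$ is dense in $M$, so does the section through every point of $M$.

\begin{lemma}
\label{lem:free}
Suppose that $i$ is not free and depends on $j$. Then $j$ is not free, $j$ depends on $i$, and $A_{ij}=cA_{ji}^T$ identically for a constant $c>0$.
\end{lemma}

\begin{proof}
Suppose first that $j$ is free or that $j$ does not depend on $i$. In the latter case $V_j$ is a function of $z_{-ij}$ alone. Fix $z_{-ij}$ in the dense set on which $A=A_{ij}$ has rank at least two and, in the latter case, $V_j\ne0$. Choose a displacement $h$ of player $j$ with $Ah\ne0$ and, in the latter case, $V_j\cdot h=0$. This is possible because the kernel of $A$ contains no hyperplane.

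Replacing $z_j$ by $z_j+sh$, for small $s\ne0$, does not change the $i$-section: either $j$ is free, or the move is neutral whatever $z_i$ is. However, it changes $V_i$ to $V_i+sAh$. Since $A$ has rank at least two, $V_i$ is not a multiple of $Ah$ for a dense set of $z_j$. For these $z_j$, a nontrivial section would be cut out by half-spaces with two linearly independent normals, which is impossible. So $i$ is free, a contradiction. This proves the first two claims.

Since $i$ is not free, its sections are nontrivial on a nonempty open set of $z_{-i}$. Shrink this set so that $V_i\ne0$ on it and both $A_{ij}$ and $A_{ji}$ have rank at least two. For $z_{-i}$ in this set, freeze $z_{-ij}$. In the resulting two-player game, $M$ induces a closed invariant set that is not the whole space. It contains a live profile, because the $i$-section has interior points and $V_j\ne0$ for a dense set of $z_i$.

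By Proposition~\ref{prop:rigid}, $A_{ij}=cA_{ji}^T$ on an open set, with $c=c(z_{-ij})>0$. On a smaller open set, $c$ is a ratio of two entries; write it as $\varphi/\psi$ with coprime polynomials. Then $\psi A_{ij}=\varphi A_{ji}^T$ identically. By Lemma~\ref{lem:coprime}, $\varphi$ and $\psi$ are constant.
\end{proof}

\subsubsection{Normals to the reachable set}

A vector $p$ is an {\em inward normal} at $z\in M$ if $z$ is a nearest point of $M$ to $z-p$. If $z+s\zeta\in M$ for all small $s>0$, then $|p+s\zeta|\ge|p|$, and hence $p\cdot\zeta\ge0$.

\begin{lemma}
\label{lem:normal}
Let $p$ be an inward normal at a live profile $z\in M$. Then $p_i=\lambda_iV_i(z)$ with $\lambda_i\ge0$ for every $i$. If $A_{ij}=cA_{ji}^T\not\equiv0$ for a constant $c>0$, then $\lambda_j=c\lambda_i$.
\end{lemma}

\begin{proof}
By invariance, $V_i\cdot h>0$ implies $p_i\cdot h\ge0$, which gives the first claim.

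For the second, let $\zeta$ displace only $i$ and $j$, with $V_i\cdot\zeta_i+cV_j\cdot\zeta_j>0$ at $z$. There is $s>0$ such that, for all $z'$ near $z$, the segment from $z'$ to $z'+s\zeta$ consists of live profiles at which this inequality holds. If $z'\in W$ and $A_{ij}(z')$ has rank at least two, Proposition~\ref{prop:merge}, with the other players frozen, shows that the segment lies in $M$. Such points $z'$ accumulate at $z$. So the segment from $z$ lies in $M$, and $p\cdot\zeta\ge0$. Thus $(p_i,p_j)$ is a nonnegative multiple of $(V_i,cV_j)$.
\end{proof}

The next lemma adapts the invariance argument of \citet{Bony} and \citet{Brezis}.

\begin{lemma}
\label{lem:slide}
Let a segment in $Z$ start in $M$ and have direction $\zeta$. Suppose that $p\cdot\zeta\ge0$ for all inward normals $p$ at live profiles of $M$ in a neighborhood of the segment. Then the segment lies in $M$.
\end{lemma}

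\begin{proof}
By Lemma~\ref{lem:coprime}, the translations that make the segment meet a profile that is not live form a nowhere dense set. Hence arbitrarily close translates start in $W$ and consist of live profiles. As $M$ is closed, it suffices to treat such a translate $\sigma(s)=z+s\zeta$.

Let $\rho(s)$ be the squared distance from $\sigma(s)$ to $M$. While $\rho(s)$ is small, a nearest point $z'$ exists, is live, and lies in the given neighborhood. The vector $p=z'-\sigma(s)$ is an inward normal there, so for $r>0$,
\[
\rho(s+r)\le|r\zeta-p|^2\le\rho(s)+r^2|\zeta|^2 .
\]
Thus the continuous function $\rho$ has nonpositive upper right derivative wherever it is small. Since $\rho(0)=0$, it stays zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Suppose that $w\dep w'$. The moves of the members of a conservative group $S$ are segments along which $P_S$ has positive derivative, and the other moves leave $z_S$ fixed. Joining these segments gives an ascent.

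For the converse, we first show that a player $i$ who is not free belongs to a conservative group. Let $S$ consist of $i$ and all players reached from $i$ by chains of dependencies. By Lemma~\ref{lem:free}, no member of $S$ is free, and whenever a member $j$ depends on $k$, the dependence is mutual and $A_{jk}=c_{jk}A_{kj}^T$ with a constant $c_{jk}>0$. So $S$ satisfies (i) and (ii). If all inward normals at live profiles had $p_i=0$, Lemma~\ref{lem:slide} would make $i$ free. Hence one of them has $\lambda_i>0$. By Lemma~\ref{lem:normal}, $\lambda_k=c_{jk}\lambda_j$ along every dependency in $S$. So $\lambda$ is positive on $S$, and $\lambda_jA_{jk}=\lambda_kA_{kj}^T$ identically. This is (iii).

Next let $S$ be any conservative group. Lemma~\ref{lem:normal}, with $c=\omega_k/\omega_j$ for each dependency of $j$ on $k$, shows that every inward normal at a live profile has $p_S=\kappa\nabla P_S$ with $\kappa\ge0$. By Lemma~\ref{lem:slide}, we stay in $M$ when we move $z_S$ along a closed segment on which $P_S$ has positive derivative. The same holds for the endpoint of any ascent, since a sufficiently fine inscribed polygon is again an ascent.

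Let $E$ be the set of $z\in Z$ such that every conservative group $S$ has an ascent from $w_S$ to $z_S$. This set is open, and by assumption it contains $w'$. Moreover $E\subseteq M$: starting from $w$, follow the ascents one group at a time, and then change the strategies of the remaining players, who are free. By Lemma~\ref{lem:basic}(a), $E\cap\{z:z\dep w'\}$ is a nonempty open subset of $M$. It therefore contains a point $z$ of $W$, and $w\dep z\dep w'$.
\end{proof}

\section{Incrementally deployable Nash equilibria}
\label{sec:nash}

We now return to the full strategy sets, including their boundaries.

\subsection{Improvement paths to equilibrium in every finite game}

\begin{theorem}
\label{thm:nash}
Let $\Gamma$ be a finite game, and let $\pi$ cover $\Gamma$. From every mixed profile of $\Gamma$, some improvement path of $\Gamma^\pi$ converges to a Nash equilibrium of $\Gamma$.
\end{theorem}

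\begin{theorem}
\label{thm:link}
Let $\Gamma$ be a finite game, and let $\pi$ be a link structure for $\Gamma$. From every profile of $\Gamma^\pi$, some improvement path converges to a Nash equilibrium of $\Gamma^\pi$.
\end{theorem}

Infinite paths must be allowed. No profitable move ends at a completely mixed equilibrium, because the mover would be indifferent among all its strategies.

We prove the two theorems together. The device of enlarging a set of unsatisfied players is also used by \citet{Yongacoglu}.

\begin{proof}[Proof of Theorems~\ref{thm:nash} and~\ref{thm:link}]
Let $X=\prod_iX_i$ be the set of signal-free profiles in the first case and the set of all profiles in the second. In both cases, $X$ is a product of simplices, and against a profile in $X$ each player $i$ has a best response in $X_i$. Call a player {\em active} at $x\in X$ if its strategy is completely mixed and is not a best response.

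Let $J$ be the set of active players at the current profile $x$, and freeze the others. If $J$ is nonempty, the completely mixed strategies of $\Gamma^\pi$ for the players in $J$ form a rich game by Lemma~\ref{lem:rich}, and $x_J$ is live in it. Live profiles are dense in $X_J$, since each $V_i$ is a polynomial map that does not vanish at $x_J$. We construct a path that converges to an equilibrium of this frozen game.

{\em Choosing the limit.} For each conservative group $S$ of the frozen game, let $\xi_S(s)$, $s\ge0$, be the trajectory from $x_S$ of the replicator dynamic of $P_S$ on $X_S$. On each simplex, with coordinates $q_\alpha$, this dynamic is
\[
\dot q_\alpha=q_\alpha\Big(\partial_\alpha P_S-\sum_\beta q_\beta\,\partial_\beta P_S\Big).
\]
The trajectory stays completely mixed. It does not start at a rest point, so $P_S$ has positive derivative along it. In the coordinates $\sqrt{q_\alpha}$, the dynamic is a constant multiple of the gradient flow of a polynomial on a product of spheres. Every trajectory of an analytic gradient flow on a compact analytic Riemannian manifold converges \citep{Lojasiewicz}; let $x_S^*$ be the limit. No expression in parentheses is positive at $x_S^*$, for otherwise some $q_\alpha$ would grow exponentially forever. Hence every member of $S$ plays a best response at $x_S^*$.

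Assign to the remaining players of $J$ a Nash equilibrium, with strategies in their sets $X_i$, of the game they face when each group $S$ plays $x_S^*$. The groups do not depend on these players. So we obtain an equilibrium $x_J^*\in X_J$ of the frozen game.

{\em Constructing the path.} Each arc $\xi_S([m,m+1])$ is an ascent, and an ascent can be adjusted to small changes of its endpoints. We can therefore choose live profiles $x^0=x_J,x^1,x^2,\ldots$ in $X_J$ that converge to $x_J^*$, together with ascents from $x_S^m$ to $x_S^{m+1}$ that converge uniformly to $x_S^*$.

Choose radii $r_m\to0$ such that $x^m$, $x^{m+1}$, and the $m$-th ascents keep each player $i$ at distance less than $r_m$ from $x_i^*$. Apply Theorem~\ref{thm:char} with $Z_i$ the set of completely mixed strategies of $\Gamma^\pi$ at distance less than $r_m$ from $x_i^*$. It gives an improvement path from $x^m$ to $x^{m+1}$ within these sets. The concatenation of these paths converges to $x_J^*$.

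{\em Enlarging $J$.} If $(x_J^*,x_{-J})$ is a Nash equilibrium, we are done. Otherwise some player $i\notin J$ has a profitable deviation there, and hence also at $(x^m,x_{-J})$ for large $m$. Stop the path at that profile. (If $J$ is empty, use $x$ itself.) Let $i$ move a short way toward a completely mixed better reply in $X_i$. This move is profitable and makes $i$ active. If it is short enough, all players of $J$ stay active. We now start again with a larger active set, which can happen at most $n$ times.
\end{proof}

\subsection{Sink equilibria and random better replies}

By a {\em sink} we mean a minimal nonempty closed set of profiles that no profitable move leaves. This is the analogue, in mixed strategies, of a sink equilibrium, or of a class of weakly maximal states in \citep{Avramopoulos}. In the {\em better-reply dynamic} of \citet{Friedman}, at each step a uniformly random player samples a strategy uniformly from its strategy set, and switches to it if the move is profitable.

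\begin{corollary}
\label{cor:dynamics}
Let $\pi$ be a link structure for a finite game $\Gamma$. The sinks of $\Gamma^\pi$ are exactly its individual Nash equilibria. For every $\epsilon>0$, the expected time that the better-reply dynamic on $\Gamma^\pi$ takes to reach an $\epsilon$-equilibrium is bounded over all initial profiles.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:link}, every sink contains an equilibrium, and an equilibrium is a sink on its own. By the same theorem, a finite improvement path leads from each profile to an $\epsilon/2$-equilibrium. Small perturbations of the initial profile and of the sampled strategies give improvement paths to $\epsilon$-equilibria. By compactness, there are $L$ and $q>0$ such that, from any profile, the dynamic reaches an $\epsilon$-equilibrium within $L$ steps with probability at least $q$. The expected time is at most $L/q$.
\end{proof}

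Suppose that payoffs lie in $[0,1]$ and that $\pi$ is within total variation $\eta$ of the product of its marginals. Let $\bar z_i$ be the mean of $z_i(t_i)$. Then $|U_i(z)-u_i(\bar z)|\le\eta$ for all $z$. So the means of an $\epsilon$-equilibrium of $\Gamma^\pi$ form an $(\epsilon+2\eta)$-equilibrium of $\Gamma$ itself.

\subsection{Correlation cannot be dropped}

\begin{theorem}
\label{thm:trap}
There are a game $\Gamma$, with four players and two strategies each, and a pure profile from which all improvement paths in mixed strategies stay a fixed positive distance from the Nash equilibria. The same holds in $\Gamma^\pi$ if the signals are mutually independent.
\end{theorem}

\begin{proof}
The pure strategies are $\pm1$, and we identify a mixed strategy with its mean $x_i\in[-1,1]$. Extend the indices to all integers by $x_{i+4}=-x_i$. Let $u_i=x_i\,v(x_{i-1},x_{i-2},x_{i-3})$, where
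\[
v(r,s,t)=2(r-t)+s\big(rt-\tfrac14\big)
=\big(r-\tfrac12\big)(2+st)+\big(\tfrac12-t\big)\big(2-\tfrac s2\big).
\]
These payoffs are multi-affine, and $u_{i+4}=u_i$ because $v$ is odd. The second expression shows that
\begin{equation}
v>0\ \text{ if } r\ge\tfrac12>t,\qquad v<0\ \text{ if } r<\tfrac12\le t.
\label{eq:sign}
\end{equation}
Let $K_j=\{x:x_{j-1},x_{j-2},x_{j-3}\ge\frac12\}$, and let $K$ be the union of these eight closed sets. It contains pure profiles. We check that no profitable move from $x\in K_j$ leaves $K$.
\begin{itemize}
\item Every move of player $j$ stays in $K_j$.
\item Since $x_{j-5}=-x_{j-1}<\frac12$, player $j-2$ gains only by raising $x_{j-2}$, by \eqref{eq:sign}.
\item If $x_{j-4}\ge\frac12$, every move of player $j-1$ stays in $K_{j-1}$. Otherwise this player gains only by raising $x_{j-1}$.
\item If $x_j\ge\frac12$, every move of player $j+1$ stays in $K_{j+1}$. Otherwise this player gains only by lowering $x_{j+1}$, that is, by raising $x_{j-3}$.
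\end{itemize}
Suppose that $x\in K_j$ is an equilibrium. The second item gives $x_{j-2}=1$. Also $v(1,s,t)>0$ for $s\in[\frac12,1]$ and $t\in[-1,1]$, as one checks at $t=\pm1$. So, in turn, $x_{j-1}=1$, $x_j=1$, and $x_{j+1}=1$. This contradicts $x_{j+1}=-x_{j-3}\le-\frac12$. Hence $K$ is disjoint from the compact set of equilibria.

With mutually independent signals, $U_i(z)=u_i(\bar z)$. Taking means then sends improvement paths and equilibria of $\Gamma^\pi$ to those of $\Gamma$.
\end{proof}

\section{Equilibrium transitions without commitments}
\label{sec:trans}

\subsection{When a strict equilibrium is a barrier}

A strict equilibrium $x^*$ of $\Gamma$ is also a strict equilibrium of $\Gamma^\pi$, and all completely mixed profiles near it are live. Call $x^*$ a {\em barrier} in $\Gamma^\pi$ if, for every neighborhood of $x^*$, all improvement paths that start sufficiently near $x^*$ stay in that neighborhood.

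\begin{theorem}
\label{thm:strict}
Let $\Gamma$ be irreducible, with at least two players, and let $\pi$ cover $\Gamma$. If $\Gamma$ has a weighted potential, every strict equilibrium of $\Gamma$ is a barrier in $\Gamma^\pi$. Otherwise none is, and every strict equilibrium is deployable against every live profile of $\Gamma^\pi$.
\end{theorem}

\begin{proof}
Suppose that $\Gamma$, and hence $\Gamma^\pi$, has a weighted potential $P$. At a strict equilibrium $x^*$, its derivative is negative in every feasible direction. So $x^*$ is the unique maximizer of $P$ among the profiles in a small closed ball around $x^*$. An improvement path traces a continuous curve along which $P$ increases. If it starts near enough to $x^*$, then $P$ exceeds its maximum on the bounding sphere, and the path cannot leave the ball.

If $\Gamma$ has no weighted potential, irreducibility implies that it has no conservative group. By Theorem~\ref{thm:char}, all live profiles are deployable against one another. They are dense, so no strict equilibrium is a barrier. From a live profile close to a strict equilibrium $x^*$, the players can profitably switch to $x_i^*$ one after another.
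\end{proof}

\subsection{The stag hunt on a network}

We use the adoption model of \citet{Avramopoulos}, with benefits determined by component size. The players are the $n\ge2$ vertices of a connected graph. A defector earns $0$. An adopter $i$ earns $\beta_i(k)-\gamma_i$, where $k$ is the size of its connected component of adopters. We assume $\beta_i(1)<\gamma_i<\beta_i(n)$, so that universal defection and universal adoption are both strict equilibria. Without signals, universal defection is always a barrier: near it, every profitable move lowers an adoption probability.

\begin{theorem}
\label{thm:stag}
Let each $\beta_i$ be strictly increasing and concave, and let $\pi$ cover the game. If the graph is complete and the $\beta_i$ agree up to positive affine transformations, universal defection is a barrier in $\Gamma^\pi$. In every other case, universal adoption is deployable in $\Gamma^\pi$ against every live profile, and in particular against every completely mixed profile sufficiently close to universal defection.
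\end{theorem}

\begin{proof}
At a pure profile of the other players, $D_{ij}$ is the increase in the benefit of adopter $i$ that the adoption of $j$ causes. If $i$ and $j$ are adjacent and all others defect, then $D_{ij}=\beta_i(2)-\beta_i(1)>0$. So the game is irreducible. By Theorem~\ref{thm:strict}, it remains to decide when there are positive weights with $\omega_iD_{ij}=\omega_jD_{ji}$ for all $i,j$.

A connected graph that is not complete has a path $i,j,k$ with $i$ and $k$ not adjacent. Let all players outside this path defect. According as $k$ defects or adopts, the ratio $D_{ij}/D_{ji}$ equals
\[
\frac{\beta_i(2)-\beta_i(1)}{\beta_j(2)-\beta_j(1)}
\qquad\text{or}\qquad
\frac{\beta_i(3)-\beta_i(1)}{\beta_j(3)-\beta_j(2)}.
\]
The second fraction has a strictly larger numerator and, by concavity, a denominator that is no larger. So no weights exist.

On the complete graph, $D_{ij}=\beta_i(m+2)-\beta_i(m+1)$ when $m$ other players adopt. Weights exist exactly when the sequences of increments of the $\beta_i$ are proportional.
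\end{proof}

\section{Other related work}
\label{sec:related}

\subsection{On weak acyclicity}

A game in which a pure equilibrium is deployable against every pure profile is called weakly acyclic, following \citet{Young}. Sufficient conditions are given by \citet{Fabrikant} and discussed by \citet{Milchtaich}. \citet{Johnston} show that the property is typical among generic many-player games that have a pure equilibrium. \citet{Dindos} study the better-reply dynamic in aggregative games. These results restrict the payoffs, whereas we enlarge the strategy sets and leave the payoffs arbitrary.

\subsection{On the impossibility of convergent dynamics}

\citet{Hart} and \citet{Milionis} prove that broad classes of deterministic dynamics cannot converge to equilibrium in all games, and \citet{Biggar} study computational obstacles to such convergence. There is no conflict with our results. Our paths are chosen with knowledge of the game, and Corollary~\ref{cor:dynamics} concerns visits of a random process to approximate equilibria.

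\subsection{On accessibility}

The alternative between having a potential and being able to reach every state goes back to the treatment of entropy by \citet{Caratheodory}. In social choice, \citet{McKelvey} and \citet{Schofield} show that sequences of majority votes can lead almost anywhere. \citet{Zhang} use geometric control theory to study how regularized learners in a game can be steered. From that theory we borrow the orbit theorem of \citet{Sussmann}. The additional work here is to classify all obstructions, including those of degenerate games.

\section{Concluding remarks}
\label{sec:concl}

Once interacting players have correlated signals, weighted potentials account for every obstruction to deployment between live profiles. A potential cannot keep play away from equilibrium, since climbing it leads to one. This gives a sense, valid in all finite games, in which the Nash equilibrium arises from incremental deployability.

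The results have limits. Theorem~\ref{thm:stag} shows that adoption is possible, not that it is likely. It needs every player to start with a positive probability of adopting, and the players judge each move by its immediate effect. The insurance and election mechanisms make a stronger prediction at the price of commitments. We also have no bound on the lengths of our paths, and finding one that ends at an approximate equilibrium is at least as hard as computing such an equilibrium. It remains to determine how the length depends on the number of players and on the strength of the correlation, and which signal structures other than the covering ones suffice for Theorem~\ref{thm:nash}.

\appendix

\section{Invariant sets of two-player games}
\label{app:two}

Write profiles as $(x,y)$, and let $d$ be the dimension of $Z$. Put $A=A_{12}$ and $B=A_{21}^T$, so that
\[
V_1=a(y)=a_0+Ay,\qquad V_2=b(x)=b_0+B^Tx .
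\]
Both matrices have rank at least two. The profiles that are not live therefore lie in two affine subspaces of codimension at least two.

\subsection{Preliminary lemmas}

An affine map {\em turns} if its values do not all lie on one line through the origin. It then turns on every nonempty open subset of its domain. Both $a$ and $b$ turn. Consequently, as $y$ ranges over a nonempty open set on which $a\ne0$, the hyperplanes $a(y)^\perp$ span the whole space. The same holds for $b$.

\begin{lemma}
\label{lem:parallel}
Let $f$ and $g$ be affine maps on an affine space, and suppose that $g$ turns. If $f$ and $g$ are linearly dependent at every point of a nonempty open set, then $f=cg$ for a constant $c$.
\end{lemma}

\begin{proof}
Linear dependence is a polynomial identity, so it holds everywhere. Write $f(y)=c(y)g(y)$ where $g(y)\ne0$. If $g(y)$ and $g(y')$ are independent, dependence at the midpoint forces $c(y)=c(y')$. Fix such a pair. Every nonzero value of $g$ is independent of $g(y)$ or of $g(y')$. So $c$ is constant on the dense set where $g\ne0$.
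\end{proof}

\begin{lemma}
\label{lem:piece}
Let $H$ be a smooth hypersurface of live profiles whose normal has the form $(\lambda a,\mu b)$ at every point. Then $\lambda\mu\ne0$ on a nonempty open piece of $H$, and on this piece the projections to $x$ and to $y$ are open maps.
\end{lemma}

\begin{proof}
If $\mu$ vanished on an open piece, all $y$-directions would be tangent there. That piece would locally be a product $H_0\times Y_0$, and $a(y)$ would be normal to $H_0$ at a fixed point for all $y$ in the open set $Y_0$. This is impossible, since $a$ turns. So $\mu\ne0$ on a dense open subset of $H$, and likewise $\lambda\ne0$. Where both are nonzero, both projections are submersions.
\end{proof}

The {\em neutral fields} are the vector fields $(Ra(y),0)$ and $(0,Tb(x))$, where $R$ and $T$ are skew-symmetric matrices. Following one of them is a neutral move. At a live profile they span $a^\perp\times b^\perp$, which has dimension $d-2$.

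Within an open set of live profiles, the {\em orbit} of a point consists of all points reached from it by following finitely many neutral fields, forward or backward. The orbit theorem \citep{Sussmann} states that an orbit of a family of smooth vector fields is an immersed submanifold to which the fields, and hence their Lie brackets, are tangent. By Lemma~\ref{lem:basic}(c), the flows of the neutral fields preserve a closed invariant set $M$ among live profiles. Being local diffeomorphisms, they also preserve its boundary $\partial M$.

Call a live profile {\em crossing} if $h^TBk\ne0$ for some $h\perp a$ and $k\perp b$. Equivalently, one of the functions
\begin{equation}
\Psi(x,y)=(Ra(y))^TB\,Tb(x)
\label{eq:psi}
\end{equation}
is nonzero there. Each $\Psi$ is affine in $x$ and in $y$ separately, and vanishes at profiles that are not live. Not all $\Psi$ vanish identically, because the hyperplanes $a(y)^\perp$ and $b(x)^\perp$ span their spaces and $B\ne0$.

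\begin{lemma}
\label{lem:orbit}
The orbit of a crossing profile has dimension at least $d-1$.
\end{lemma}

\begin{proof}
Choose $R$ and $T$ such that $h=Ra$ and $k=Tb$ satisfy $h^TBk\ne0$. The bracket of the two fields is $(-RAk,\,TB^Th)$. Its second component has inner product $-h^TBk\ne0$ with $b$. So the bracket lies outside $a^\perp\times b^\perp$.
\end{proof}

\subsection{A boundary forces a potential}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Let $w_0$ be a live profile in the given set. The closure $M$ of $\{z:w_0\dep z\}$ is contained in that set. It is invariant, is the closure of a nonempty open set, and is not all of $Z$. Its boundary is nonempty and has no interior points.

{\em Case 1: some crossing profile $w$ lies on $\partial M$.} The orbit of $w$ lies in $\partial M$, so by Lemma~\ref{lem:orbit} it has dimension exactly $d-1$. Take a small embedded piece $H$ of it that consists of crossing profiles. The neutral fields are tangent to $H$, so its normal has the form $(\lambda a,\mu b)$. By Lemma~\ref{lem:piece}, after shrinking $H$ we may write the normal as $(a,cb)$, where $c$ is a smooth nonvanishing function on $H$.

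For fixed $y$, the fiber $H_y=\{x:(x,y)\in H\}$ has the constant normal $a(y)$, so it is locally a hyperplane. After shrinking again, $H$ is given by $a(y)\cdot x=\alpha(y)$ for a smooth function $\alpha$. Comparing normals gives
\[
A^Tx-\nabla\alpha(y)=c\,b(x)\qquad\text{on }H.
\]
Fix $y$. The left side and $b(x)$ are affine in $x$, and $b$ turns on the hyperplane containing $H_y$, because the profiles are crossing. By Lemma~\ref{lem:parallel}, $c$ is constant on $H_y$, and
\begin{equation}
A^Th=c\,B^Th\qquad\text{for all }h\perp a(y).
\label{eq:ratio}
\end{equation}
In particular, at each point of $H$ there are $h\perp a$ and $k\perp b$ with $h^TAk\ne0$. The same argument with the players exchanged then shows that $c$ is locally constant on the fibers with $x$ fixed, which are pieces of hyperplanes with normal $b(x)$.

Thus $c$ is a function of $y$ alone whose gradient is a multiple of $b(x)$ for every $x\in H_y$. Since $b$ turns on $H_y$, this gradient is zero, and $c$ is locally constant. As $y$ varies, the vectors $h$ in \eqref{eq:ratio} span the whole space. Hence $A=cB$ with $c\ne0$.

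Suppose that $c<0$. At $w$, choose short vectors $h\perp a$ and $k\perp b$ with $h^TBk>0>h^TAk$. Let $h'=h+\eta a$ and $k'=k-\eta b$. Starting at $w$, let the players alternately move by $h'$, $k'$, $-h'$, and $-k'$. The four gains are
\[
\eta|a|^2,\qquad h^TBk+O(\eta),\qquad -h^TAk+O(\eta),\qquad \eta|b|^2 .
\]
They are all positive for small $\eta>0$, so $w\dep w$. Since $\dep$ is open, $w$ is an interior point of $M$, a contradiction. Hence $c>0$.

{\em Case 2: no crossing profile lies on $\partial M$.} Take a function $\Psi\not\equiv0$ as in \eqref{eq:psi}. It vanishes on $\partial M$, so it is not constant. Because $\Psi$ is affine in $x$ and in $y$ separately, the set $\{\nabla\Psi=0\}$ is empty or an affine subspace of codimension at least two. The live profiles with $\nabla\Psi\ne0$ therefore form a dense connected subset of $Z$. This subset meets both $M$ and its complement, so it contains a point of $\partial M$.

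Near that point, $H=\{\Psi=0\}$ is a smooth hypersurface, and each of its two sides lies inside or outside $M$. Exactly one side lies inside, since $M$ is the closure of an open set and the point is on its boundary. Changing the sign of $\Psi$ if necessary, we have $M=\{\Psi\ge0\}$ locally.

By invariance, no profitable direction at a point of $H$ decreases $\Psi$. So $\nabla_x\Psi=\lambda a$ and $\nabla_y\Psi=\mu b$ on $H$, with $\lambda,\mu\ge0$. By Lemma~\ref{lem:piece}, $\lambda$ and $\mu$ are positive on a piece whose projections are open. Now $\nabla_x\Psi$ is an affine function of $y$ alone, and $\nabla_y\Psi$ is an affine function of $x$ alone. By Lemma~\ref{lem:parallel}, both identities hold everywhere with positive constants $\lambda$ and $\mu$. Equality of the mixed partial derivatives of $\Psi$ gives $\lambda A=\mu B$.
\end{proof}

\subsection{Two players can climb their potential together}

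\begin{proof}[Proof of Proposition~\ref{prop:merge}]
Multiplying the second payoff by $c$, we may assume that $A=B$ and $\nabla P=(a,b)$.

We first show that the live profiles that are not crossing all lie in one level set of $P$. At such a profile $(x,y)$, the bilinear form $A$ vanishes on $a^\perp\times b^\perp$, so $A=au^T+vb^T$ for some vectors $u$ and $v$. Since $A$ has rank at least two, $a$ and $v$ are independent, and so are $b$ and $u$. Choose $h\perp a$ with $v\cdot h=-1$, and $k\perp b$ with $u\cdot k=-1$. Then
\[
a+Ak=0,\qquad b+A^Th=0,\qquad a\cdot h+b\cdot k+h^TAk=0 .
\]
So $(x+h,y+k)$, which may lie outside $Z$, is a critical point of the polynomial $P$ with value $P(x,y)$. A quadratic polynomial has at most one critical value, which proves the claim.

Now let $M$ be closed and invariant, and let $w\in M$ be live. Since $\nabla P(w)\ne0$, there is an open neighborhood $O$ of $w$, consisting of live profiles, in which all level sets of $P$ are connected hypersurfaces. For small $\eta>0$, the level sets in $O$ with values in $(P(w),P(w)+\eta)$ consist of crossing profiles, and each is reached from $w$ by a profitable move.

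Neutral moves preserve $P$. By Lemma~\ref{lem:orbit}, the orbits in $O$ are open in these level sets, so each of these level sets is a single orbit. As it meets $M$, it lies in $M$. Thus $M$ contains every profile near $w$ at which $P>P(w)$.

Finally, the longest initial part of the given segment that lies in $M$ is closed. By what we have just shown, it cannot end before the segment does.
\end{proof}

\end{document}
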